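# Spatial fairness beyond linear multi-access networks: a sharp width threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear CSMA network, activation rates that are polynomial in $1/\varepsilon$ give every node a fraction $1-\varepsilon$ of the largest possible common throughput. We determine how far this extends to saturated networks with unit blocking range and at most $\Delta$ neighbors per node, for fixed $\Delta\ge6$. The fair rates remain polynomial in strips of width at most $\sqrt3/2$. Their worst-case size is $\exp(\Theta(\varepsilon^{-2}))$ in every wider strip, $\exp(\Theta(\varepsilon^{-3}))$ in the plane, and $\exp(\Theta(\varepsilon^{-d-1}))$ in dimension $d\ge3$ if $\Delta\ge 2d+4$. The upper bounds do not depend on the number of nodes. The exponential lower bounds apply to all fixed rates that give each node at least the target throughput.

## 1 Introduction

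Under the CSMA protocol, the throughput of a node depends on its position, and a common activation rate can leave some nodes almost without service. The remedy is to let disadvantaged nodes activate faster. An activation rate is the ratio of the mean transmission time to the mean backoff time, however, so it cannot be raised indefinitely. We ask how large the rates must be when all nodes are to receive a fraction $1-\varepsilon$ of the best common throughput that a centralized scheduler could offer.

Van de Ven, van Leeuwaarden, Denteneer and Janssen [1] answered this question for nodes on a line that block $\beta$ nodes on either side. They showed that the rates
$$\nu_i^*=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)},\tag{1}$$
where $\gamma(i)$ counts the neighbors of node $i$, give every node throughput $\alpha/(1+(\beta+1)\alpha)$. A fraction $1-\varepsilon$ of capacity corresponds to $\alpha=(1-\varepsilon)/((\beta+1)\varepsilon)$, so the rates are $O(\varepsilon^{-\beta-1})$ however long the line is. Kelly [2] had earlier treated trees, and Van Houdt [3] found an explicit formula for all chordal conflict graphs, again with polynomial growth. The authors of [1] propose (1) as a heuristic for other topologies, but caution that its heavy-traffic behavior may be special to the line.

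We locate the point at which this behavior breaks down, and find what replaces it. Let nodes block each other up to distance 1, and let $M$ be the supremum of the fair rates over all networks in a given region with at most $\Delta\ge6$ neighbors per node. Our main result is that, for fixed $\Delta$ and $\varepsilon\downarrow0$,
$$\log M=\begin{cases}\Theta(\log(1/\varepsilon))&\text{in a strip of width at most }\sqrt3/2,\\ \Theta(\varepsilon^{-2})&\text{in a strip of any larger fixed width},\\ \Theta(\varepsilon^{-3})&\text{in the plane.}\end{cases}\tag{2}$$
In $\mathbb R^d$ the order is $\varepsilon^{-d-1}$, provided $d\ge2$ and $\Delta\ge2d+4$. The planar lower bound holds already for subsets of the triangular lattice with nearest-neighbor blocking.

For general conflict graphs, fair rates exist and are unique by results of Jiang and Walrand [4] and van de Ven et al. [5]. An entropy argument bounds their logarithms by $O(n/\varepsilon)$ in a bounded-degree network of $n$ nodes; see Jiang, Shah, Shin and Walrand [6] and Singh and Vishnoi [7]. Bounds free of $n$ were obtained by Jiang et al. [8] for loads below the reciprocal of the interference degree, and by Kahn and Kayll [9] for all loads below capacity when the conflict graph is a line graph. Straszak and Vishnoi [10] proved lower bounds on the parameters of maximum-entropy distributions, for supports that do not come from conflict graphs. Our upper bounds are free of $n$ and hold at every load below capacity for all bounded-degree geometric networks, and we match them within the same class. The width $\sqrt3/2$ is known from the work of Breu [11], whose ordering of the nodes of a narrow strip is the starting point for the first line of (2).

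Section 2 describes the model. Sections 3 and 4 give the upper bounds for narrow and wide networks. In Section 5 we construct networks that attain the latter bound, and prove (2). Section 6 compares fair rates with equal rates, and Section 7 lists some remaining questions. Two geometric arguments are deferred to the appendices.

## 2 Model description

A network consists of $n$ saturated nodes located in Euclidean space. Two nodes are *neighbors* if their distance is at most 1. Node $i$ has $\gamma(i)\le\Delta$ neighbors. It activates at rate $\nu_i>0$ when it and all its neighbors are inactive, and it deactivates at rate 1.

A state $\omega\in\{0,1\}^n$ is *feasible* if no two neighbors are both active. On the set $\Omega$ of feasible states, the stationary distribution has the product form [12]
$$\pi(\omega)=Z^{-1}\prod_i\nu_i^{\omega_i}.\tag{3}$$
The throughput of node $i$ is $\theta_i=\mathbb P(\omega_i=1)$. Conditioning on all other nodes shows that
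$$\theta_i\le \nu_i/(1+\nu_i).\tag{4}$$

The *capacity* $\theta^*$ is the largest $\theta$ for which $(\theta,\dots,\theta)$ lies in the convex hull of $\Omega$. If $m$ is the largest number of mutual neighbors, then $\theta^*\le1/m$. A coloring with $\Delta+1$ colors shows that $\theta^*\ge1/(\Delta+1)$.

Every interior point of the convex hull of $\Omega$ is the throughput vector of exactly one vector of positive rates [4, 5]. For $0<\varepsilon<1$ there are therefore unique *fair rates* $\nu_i^*(\varepsilon)$ such that
$$\theta_1=\dots=\theta_n=(1-\varepsilon)\theta^*.$$
For a region $R$, let $M(R,\varepsilon)$ be the supremum of $\max_i\nu_i^*(\varepsilon)$ over all finite networks in $R$ with at most $\Delta$ neighbors per node. We consider the strips $R_h=\mathbb R\times[0,h]$ and the spaces $\mathbb R^d$. Logarithms are natural.

## 3 Narrow networks

A strip of positive width can contain a chordless cycle of four nodes, so the formulas of [1, 3] do not cover it. The rates nevertheless obey a bound of the same shape as (1).

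**Proposition 1.** *For a network in $R_h$ with $h\le\sqrt3/2$,*
$$1+\nu_i^*(\varepsilon)\le(m^2/\varepsilon)^{\gamma(i)+1},\qquad i=1,\dots,n.$$

*Proof.* Write $\nu=\nu^*(\varepsilon)$ and $\theta=(1-\varepsilon)\theta^*$. Let $i\prec j$ if $i$ lies to the left of $j$ and is not its neighbor. The horizontal distance between non-neighbors exceeds $1/2$, so $\prec$ is transitive, as observed in [11].

Let $Z(U)$ be the normalization constant of the subnetwork $U$, and put $Z_i^-=Z(\{j:j\prec i\})$ and $Z_i^+=Z(\{j:j\succ i\})$. By transitivity an active node separates these two sets, so that, as on the line,
$$\theta=\nu_iZ_i^-Z_i^+/Z.\tag{5}$$
Associate with node $i$ the interval
$$J_i=[Z_i^-,(1+\nu_i)Z_i^-)\subseteq[1,Z).$$
Its right endpoint is $Z(\{j:j\preceq i\})$, which is at most $Z_l^-$ whenever $i\prec l$. Hence nodes whose intervals intersect are neighbors, and no point lies in more than $m$ intervals.

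Fix $t\in[1,Z)$. Let $s(t)$ be the largest right endpoint not exceeding $t$, or 1 if there is none. Divide the nodes with $t\notin J_i$ into $U^-$ and $U^+$, according to whether $J_i$ lies to the left or to the right of $t$. The remaining nodes are all inactive with probability at least $1-m\theta\ge\varepsilon$. Thus
$$\varepsilon Z\le Z(U^-\cup U^+)\le Z(U^-)Z(U^+).\tag{6}$$
Classifying states by their rightmost active node, and noting that $J_i$ has length $\nu_iZ_i^-$, we get
$$Z(U^-)\le1+\sum_{i\in U^-}\nu_iZ_i^-\le1+m(s(t)-1)\le m\,s(t).$$
By (4) and (5), $\nu_iZ_i^+=\theta Z/Z_i^-\le Z\int_{J_i}x^{-2}\,dx$. Classifying states by their leftmost active node therefore gives
$$Z(U^+)\le1+\sum_{i\in U^+}\nu_iZ_i^+\le1+mZ(1/t-1/Z)\le mZ/t.$$
Substitution in (6) yields $t\le(m^2/\varepsilon)s(t)$.

Every right endpoint in the interior of $J_i$ belongs to a neighbor of $i$. These points cut $J_i$ into at most $\gamma(i)+1$ pieces $[a,b)$. On such a piece $s(t)\le a$, so $b/a\le m^2/\varepsilon$. The product of these ratios is $1+\nu_i$. ∎

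## 4 Wide networks

In wider regions the ordering is lost. We can still remove the dependence on $n$, by applying the entropy argument of [6, 7] to a sequence of growing balls instead of to the whole network.

**Proposition 2.** *Let $B_r$ be the set of nodes within $r$ hops of node $i$, and let $\kappa=1+\log(\Delta+1)$. For any conflict graph of maximum degree at most $\Delta$,*
$$\log\nu_i^*(\varepsilon)\le\kappa\sum_{r\ge0}(1-\varepsilon)^r|B_{r+1}|.$$

*Proof.* Put $w_j=\log\nu_j^*(\varepsilon)$, $W_r=\sum_{j\in B_r}w_j$ and $\theta=(1-\varepsilon)\theta^*$. Condition on the state outside $B_{r+1}$. The conditional distribution on $B_{r+1}$ has product form, with some normalization constant $Z'$.

The restriction to $B_r$ of any $\omega'\in\Omega$ is compatible with the outside state. Hence $\log Z'\ge\sum_{j\in B_r}\omega_j'w_j$. Averaging over a distribution of $\omega'$ with all marginals equal to $\theta^*$ gives $\log Z'\ge\theta^*W_r$.

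On the other hand, $\log Z'$ equals the conditional mean of $\sum_{j\in B_{r+1}}\omega_jw_j$ plus the entropy of the conditional distribution. The entropy of a single $\omega_j$ is at most
$$\theta\log(e/\theta)\le\theta^*\log(e/\theta^*)\le\kappa\theta^*.\tag{7}$$
Taking expectations and using subadditivity of entropy, we obtain $\theta^*W_r\le\theta W_{r+1}+\kappa\theta^*|B_{r+1}|$. That is,
$$W_r\le(1-\varepsilon)W_{r+1}+\kappa|B_{r+1}|.$$
Now iterate, starting from $W_0=w_i$. The remainder $(1-\varepsilon)^rW_r$ tends to zero because the network is finite. ∎

**Corollary 1.** *For fixed $\Delta$, $h$ and $d$, we have $\log M(R_h,\varepsilon)=O(\varepsilon^{-2})$ and $\log M(\mathbb R^d,\varepsilon)=O(\varepsilon^{-d-1})$ as $\varepsilon\downarrow0$.*

*Proof.* A cube of diameter 1 holds at most $\Delta+1$ nodes. So $|B_r|=O(r^d)$ for $r\ge1$, with $d=1$ in the case of a strip. Now use $\sum_{r\ge0}(1-\varepsilon)^r(r+1)^d\le d!\,\varepsilon^{-d-1}$. ∎

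## 5 Extremal networks

Corollary 1 is far larger than (1), but it cannot be improved. The networks that show this have three parts. A background of triangles provides a reference schedule with three phases. A tree with about $\varepsilon^{-d}$ nodes is forced to follow this schedule, and the log-rate of each of its nodes must then exceed the sum of those of its children. Finally, a chain of about $\log_2(1/\varepsilon)$ gadgets at the root doubles the log-rate at every step.

We first describe the conflict graph $G_{d,k}$, where $d\ge1$, $k\ge4$ and $L=2^k$. The case $d=1$ will be used for strips. Each node $i$ has a color $c_i\in\mathbb Z_3$ and belongs to a *site* $s\in\mathbb Z^D$, where $D=\max(d,2)$. Sites are *adjacent* if they differ by a unit vector $e_j$. The *axis* consists of the multiples of $e_1$.

A *triangle* consists of three mutual neighbors at one site, one of each color. Two triangles are *tied* if, for some ordering of the colors, the node of color $a$ in the first and the node of color $b$ in the second are neighbors exactly when $b$ precedes $a$. A row of triangles tied with one common ordering is the linear network of [1] with $\beta=2$.

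All other nodes are called *followers*. Each follower is assigned a triangle, its *anchor*, and is joined to two *guards*, which have the two colors different from its own. A guard is either a node of the anchor or a previously defined follower. The only edges are those in triangles, in ties, and between followers and their guards. In what follows, $[a]$ denotes the node of color $a$ in the anchor of the follower concerned.

*The chain.* The follower $p_0$ has site $-4ke_1$, color 0, and guards $[1]$ and $[2]$. For $j=1,\dots,k$, let $s$ and $c$ be the site and color of $p_{j-1}$, and add the following six followers, which form the $j$th *doubler*.

| follower | site | color | guards |
|---|---|---|---|
| $u$ | $s+e_1$ | $c+1$ | $p_{j-1}$, $[c+2]$ |
| $v$ | $s+e_1$ | $c$ | $u$, $[c+2]$ |
| $y$ | $s+2e_1$ | $c+2$ | $v$, $[c+1]$ |
| $z$ | $s+2e_1$ | $c$ | $u$, $y$ |
| $x$ | $s+3e_1$ | $c+1$ | $z$, $[c+2]$ |
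| $p_j$ | $s+4e_1$ | $c+2$ | $x$, $[c]$ |

Thus $p_{j-1},u,z,x,p_j$ is a path and $u,v,y,z$ is a cycle. The last follower $p_k$ is at the origin.

*The tree.* Let $T$ be the set of $s\in\{0,\dots,L\}^d$ in which all coordinates before the last nonzero one are even, including the origin. For $d=1$ we regard $T$ as part of the axis. Since $T$ contains all points with even coordinates, $|T|\ge(L/2)^d$. The *parent* of $s\ne0$ is obtained by lowering its last nonzero coordinate by 1. Put one follower at each $s\in T\setminus\{0\}$. If its parent has color $c$, it has color $c+1$, and its guards are the parent and $[c+2]$. This gives a tree with root $p_k$ and depth at most $dL$, in which each node has at most $d$ children.

*The background.* For $d=1$, put triangles at $(i,-1)$ for $-4k\le i\le L$. For $d\ge2$, put a triangle at every site of the box $[-4k-1,L+1]\times[-1,L+1]^{d-1}$ that holds no follower. Tie all triangles at adjacent sites. The anchor of a follower at $s$ is at $s-e_2$ if $s$ is on the axis, and at $s-e_1$ otherwise. The latter site is off the axis and has an odd first coordinate, so it does hold a triangle.

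The colors form a proper coloring and the graph contains a triangle, so $\theta^*=1/3$. Our estimates hold for any choice of orderings in the ties.

**Lemma 1.** *The orderings can be chosen so that $G_{d,k}$ has maximum degree at most $2d+4$ and is the conflict graph of a network. This network can be placed in any strip $R_h$ with $h>\sqrt3/2$ if $d=1$, and in $\mathbb R^d$ if $d\ge2$.*

The proof is in Appendix A. For the next two lemmas we assume that
$$\theta_i\ge\frac{1-\varepsilon}{3}\ \text{ for all }i,\qquad 0<\varepsilon\le\frac{10^{-5}}{d^3L}.\tag{8}$$
The throughputs need not be equal.

The *phase* of a triangle is the color of its active node, or $\emptyset$ if it has none. Let $\phi_i$ be the phase of the anchor of follower $i$. We first show that a follower is active essentially when the phase equals its color.

**Lemma 2.** *Let $\eta=1/(200d^2)$. Under any distribution on $\Omega$ whose marginals satisfy (8), and for all followers $i$ and $j$, each of the events*
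$$\{\phi_i\ne\phi_j\},\qquad\{\omega_i=1,\ \phi_i\ne c_i\},\qquad\{\omega_i=0,\ \phi_i=c_i\}$$
*has probability at most $\eta$.*

*Proof.* A triangle has phase $\emptyset$ with probability at most $\varepsilon$. Consider two tied triangles, and rename the colors so that their ordering is $0,1,2$. Let $X$ be the phase of the first with $\emptyset$ replaced by 0, and let $Y$ be the phase of the second with $\emptyset$ replaced by 2. Feasibility gives $Y\ge X$. By (8), $\mathbb EX\ge1-\varepsilon$ and $\mathbb E(2-Y)\ge1-\varepsilon$, so $\mathbb P(X\ne Y)\le2\varepsilon$. The phases therefore differ with probability at most $4\varepsilon$. Hence
$$\mathbb P(\phi_i\ne\phi_j)\le4\varepsilon\rho(i,j),\tag{9}$$
where $\rho(i,j)$ is the least number of ties connecting the two anchors.

We claim that $\rho\le8dL$. For $d=1$ this follows from $4k\le L$. For $d\ge2$, the boundary of the box consists of triangles and contains the anchors of the axis. Any other anchor has an odd first coordinate and a positive later coordinate. Increasing the latter leads to the boundary in at most $L$ ties. Two boundary sites are connected within the boundary in at most twice the sum of the side lengths, which is at most $6dL$. This proves the claim, and (9) is at most $32dL\varepsilon\le\eta$.

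Next put $b_i=\varepsilon+\mathbb P(\omega_i=1,\phi_i\ne c_i)$. Since $\mathbb P(\phi_i=c_i)\le(1+2\varepsilon)/3\le\theta_i+\varepsilon$, we have
$$\mathbb P(\omega_i=0,\ \phi_i=c_i)\le b_i.\tag{10}$$
It remains to bound $b_i$. Suppose that $i$ is active and $\phi_i=a\notin\{c_i,\emptyset\}$. Then its guard $g$ of color $a$ is inactive, so $g$ is not in the anchor and must be a follower. Either $\phi_g\ne\phi_i$, or the event in (10) occurs for $g$. Therefore
$$b_i\le2\varepsilon+\sum_g\big(b_g+4\varepsilon\rho(i,g)\big),\tag{11}$$
where the sum runs over the guards of $i$ that are followers.

In particular $b_{p_0}\le2\varepsilon$. If $b_{p_{j-1}}\le b$, then (11) gives for $u,v,y,z,x,p_j$ the respective bounds
$$b+6\varepsilon,\quad b+8\varepsilon,\quad b+14\varepsilon,\quad2b+26\varepsilon,\quad2b+32\varepsilon,\quad2b+38\varepsilon.\tag{12}$$
By induction, $b_i\le(40\cdot2^j-38)\varepsilon\le 40L\varepsilon$ throughout the $j$th doubler.

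Along a path from the root of the tree, consecutive anchors are adjacent, except possibly at the one step that leaves the axis. Hence every follower satisfies
$$b_i\le(40L+6dL+32dL)\varepsilon\le\eta.\qquad∎$$

So far only the marginals were used. The product form now turns the rarity of deviations into inequalities between rates. Write $w_i=\log\nu_i$ and $w(S)=\sum_{i\in S}w_i$.

**Lemma 3.** *Let the rates be such that (8) holds. Let $S$ be a nonempty set of followers of color $a$, and let $S'$ be a possibly empty set of followers of other colors, no two of which are neighbors. Suppose that every node of color $a$ with a neighbor in $S'$ lies in $S$, and that the set $U$ consisting of $S$, $S'$ and the neighbors of $S'$ has at most $10d^2$ nodes. Then*
$$w(S)\ge w(S')+1.$$

*Proof.* Fix $i\in S$. Let $E$ be the event that $\phi_i=a$ and the active nodes of $U$ are exactly those of color $a$, that is, those of $S$.

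Each node of $U$ is a follower or belongs to an anchor. When $\phi_i=a$, it can violate $E$ only if that anchor has a phase different from $\phi_i$, or if it is a follower that disagrees with its anchor. The relevant disagreement is the third event of Lemma 2 for a follower of color $a$, and the second event for any other. Hence $\mathbb P(E)\ge0.3-2\eta|U|\ge0.2$.

For a state in $E$, deactivate $S$ and activate $S'$. The result is feasible, the map is injective, and by (3) it multiplies probabilities by $e^{w(S')-w(S)}$. In the new state $\omega_i=0$ and $\phi_i=c_i$. Thus $0.2\,e^{w(S')-w(S)}\le\eta\le1/200$. ∎

**Proposition 3.** *All rates on $G_{d,k}$ for which (8) holds satisfy*
$$\log\nu_{p_0}\ge2^{-d}L^{d+1}.$$

*Proof.* Apply Lemma 3 with $S$ a single tree node, of color $a$, and $S'$ its set of children. The other neighbors of the children have color $a+2$, and $|U|\le(d+1)^2$. So the log-rate of a tree node is at least 1 plus the sum of those of its children. Induction from the leaves gives $w_{p_k}\ge|T|\ge(L/2)^d$.

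Now consider a doubler, and write $p=p_{j-1}$ and $q=p_j$. We apply Lemma 3 five times, with $S$ on the left and $S'$ on the right:
$$\begin{aligned}
w_p+w_v+w_z&\ge w_u+w_y+w_x+1 &&(a=c),\\
w_y&\ge w_z+1 &&(a=c+2),\\
w_u+w_x&\ge w_v+w_z+w_q+1 &&(a=c+1),\\
w_z&\ge w_x+1 &&(a=c),\\
w_x&\ge w_q+1 &&(a=c+1).
\end{aligned}$$
The hypotheses can be read from the table, together with the fact that all neighbors of $q$ other than $x$ have color $c$. In each case $|U|\le\max(10,8+d)$.

When the five inequalities are added, $w_u,w_v,w_x,w_y,w_z$ cancel and leave $w_p\ge2w_q+5$. Hence $w_{p_0}\ge2^kw_{p_k}\ge L(L/2)^d$. ∎

The placement in Lemma 1 uses distances very close to the blocking range. In the plane this can be avoided.

**Proposition 4.** *There is a constant $c_0>0$ with the following property. For all small $\varepsilon>0$, some finite subset of the triangular lattice with nearest-neighbor blocking has $\theta^*=1/3$, and all rates that give each of its nodes throughput at least $(1-\varepsilon)/3$ satisfy $\max_i\log\nu_i\ge c_0\varepsilon^{-3}$.*

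The proof is in Appendix B. We now have both sides of (2).

**Theorem 1.** *Fix $\Delta\ge6$, $h$ and $d$. As $\varepsilon\downarrow0$:*

*(i) $\log M(R_h,\varepsilon)=\Theta(\log(1/\varepsilon))$ if $0\le h\le\sqrt3/2$.*

*(ii) $\log M(R_h,\varepsilon)=\Theta(\varepsilon^{-2})$ if $\sqrt3/2<h<\infty$.*

*(iii) $\log M(\mathbb R^d,\varepsilon)=\Theta(\varepsilon^{-d-1})$ if $d=2$, or if $d\ge3$ and $\Delta\ge2d+4$.*

*In the networks that attain (ii) and (iii), the lower bound holds for the largest entry of every rate vector with $\min_i\theta_i\ge(1-\varepsilon)\theta^*$. The constant in the lower bound of (ii) does not depend on $h$.*

*Proof.* The upper bounds are Proposition 1 and Corollary 1. The lower bound in (i) follows from (1) with $\beta=1$. For (ii) and (iii), take the largest $L=2^k$ allowed by (8), so that $L>10^{-5}/(2d^3\varepsilon)$, and apply Lemma 1 and Proposition 3, with $d=1$ for the strip. Proposition 4 covers the plane for every $\Delta\ge6$. ∎

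The construction also shows that no rule based on neighbor counts, such as (1), can approach capacity on all networks in a strip of width above $\sqrt3/2$. The interior tree nodes of $G_{1,k}$ all have three neighbors, yet under (8) their rates must fall by a factor of at least $e$ at every step.

## 6 Network-average throughput

On a long line, the fair rates are no larger than the common rate that produces the same average throughput [1, Section 5]. Beyond the threshold this comparison fails badly in the worst case, as the following standard estimate shows.

**Proposition 5.** *If $\nu_i=\sigma>1$ for all $i$, the average throughput satisfies $\bar\theta\ge(1-\kappa/\log\sigma)\theta^*$.*

*Proof.* We may assume $\bar\theta<\theta^*$. Some feasible state has at least $n\theta^*$ active nodes, so $\log Z\ge n\theta^*\log\sigma$. Also, $\log Z$ equals $n\bar\theta\log\sigma$ plus the entropy of $\pi$. By subadditivity, concavity and (7), this entropy is at most $n\kappa\theta^*$. ∎

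A common rate $\exp(\kappa/\varepsilon)$ thus always achieves $(1-\varepsilon)\theta^*$ on average. The larger exponents in Theorem 1 arise because every node must reach this level.

The theorem also quantifies the effect of a cap on the rates. Let $\ell(V)$ be the supremum, over the networks in a region, of
$$1-\sup_{\nu\in(0,V]^n}\min_i\theta_i/\theta^*.$$

**Corollary 2.** *Fix $\Delta\ge6$. As $V\to\infty$, the loss $\ell(V)$ is $O(V^{-1/(\Delta+1)})$ in a strip of width at most $\sqrt3/2$, is $\Theta((\log V)^{-1/2})$ in any wider strip, and is $\Theta((\log V)^{-1/3})$ in the plane.*

*Proof.* If $M(R,\varepsilon)\le V$, the fair rates show that $\ell(V)\le\varepsilon$. Proposition 1 and Corollary 1 then give the upper bounds. If $\log V$ is below the lower bound in Theorem 1(ii) or (iii), the last part of that theorem gives $\ell(V)\ge\varepsilon$. ∎

## 7 Conclusions and outlook

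With a bounded number of neighbors, the polynomial cost of fairness found in [1] extends to strips of width $\sqrt3/2$ and to no wider strip. Beyond that width the fair rates remain bounded in the number of nodes, but their worst-case logarithm grows as $\varepsilon^{-d-1}$, where $d$ is the number of unbounded directions.

These are asymptotic worst-case statements. The extremal networks depend on $\varepsilon$, and we have not optimized the constants. The lattice networks of Proposition 4 have carefully chosen vacancies, so they do not decide the case of complete grids raised in [1]. It would also be useful to know how large the fair rate of a typical node is in a random planar network, and how the constants in Theorem 1 depend on $\Delta$.

## Appendix A. Proof of Lemma 1

For $d=1$, choose $\psi\in(\pi/3,\pi/2]$ with $\sin\psi<h$. This is where we use $h>\sqrt3/2$. For $d\ge2$, take $\psi=\pi/2$. Let $F$ be the linear map with $Fe_2=e_1\cos\psi+e_2\sin\psi$ and $Fe_j=e_j$ for $j\ne2$. For nonzero integers $a$ and $b$,
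$$a^2+b^2+2ab\cos\psi>a^2+b^2-|ab|\ge1.$$
So $F$ puts adjacent sites at distance 1, and all other pairs of distinct sites further apart.

Place a node $i$ with site $s$ at
$$Fs+t^2\xi_1(i)e_1+t\sum_{j\ge2}\xi_j(i)e_j,$$
where the numbers $\xi_j(i)$ are chosen below and $t>0$ is then taken small. Nodes at one site are neighbors, and nodes at distinct non-adjacent sites are not. For $d=1$ the network fits in a strip of width $h$.

Let $i$ and $i'$ have sites $s$ and $s+e_j$, and put $\delta_l=\xi_l(i')-\xi_l(i)$. Their squared distance is
$$\begin{cases}1+2t\delta_j\langle Fe_j,e_j\rangle+O(t^2),&j\ge2,\\[2pt] 1+t^2\big(2\delta_1+\sum_{l\ge2}\delta_l^2\big)+O(t^4),&j=1.\end{cases}\tag{13}$$

*Directions $j\ge2$.* By (13) we need $\delta_j<0$ for edges and $\delta_j>0$ for non-edges. We choose $\xi_j$ separately on each line in direction $e_j$, visiting the sites in increasing order.

1. Fix one ordering of the colors for each maximal run of consecutive triangles. If the last triangle of the run anchors the followers at the next site, put the colors of their guards in that triangle last. Give a triangle values $r,r+2,r+4$ in this order, and give the next triangle of the run $r+1,r+3,r+5$. This produces a tie.
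2. Suppose a triangle with values $r,r+2,r+4$ anchors the followers at the next site. Give $p_0$ the value $r+1$, a pair $(v,u)$ the values $(r+\frac52,r+\frac72)$, a pair $(y,z)$ the values $(r+\frac72,r+\frac92)$, and any other follower the value $r+3$. This produces exactly the edges to the guards in the anchor.
3. If a tree node is followed by its child, give the child a value smaller by 1.
4. In all other cases no edges are required. Make all values at the next site exceed all those at the current site by at least 1. For $j\ge3$, two followers at one site get equal values.

Each such line meets the axis at most once. After adding a constant on each line, we may therefore assume that the followers on the axis have $\xi_j=0$ for all $j\ge2$, except that $\xi_2=-1$ for the nodes $v$ and $y$.

*Direction $j=1$.* On lines other than the axis, use the same four rules, and multiply the values by a constant larger than every sum $\sum_{l\ge2}\delta_l^2$. The sign in (13) is then that of $\delta_1$.

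On the axis, give a follower at $s$ the value $\xi_1=-s_1/4$. For followers at consecutive sites, the bracket in (13) equals $\frac12$ if exactly one of them is a node $v$ or $y$, and $-\frac12$ otherwise. This yields precisely the edges of the chain and of the tree between consecutive sites of the axis. If $d\ge2$, give the triangles at the left and right ends of the axis sufficiently negative and sufficiently positive values, so that they have no neighbors among these followers.

All the required inequalities are strict and there are finitely many, so a small $t$ realizes $G_{d,k}$.

Finally, a triangle node has two neighbors in its triangle and at most two among the followers. Since the ordering is constant along a run, it has at most two neighbors through ties in each of $d$ directions. A follower has at most $\max(4,d+2)$ neighbors. So the maximum degree is at most $2d+4$. ∎

## Appendix B. Proof of Proposition 4

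We first give every follower its own site, and then replace each site by a piece of the lattice.

*Separating the followers.* In $G_{2,k}$, move every node $v$ and $y$ from $(s_1,0)$ to $(s_1,1)$, delete the triangle there, and make the triangle at $(s_1,2)$ its anchor. The guards are still given by the table. Call the resulting graph $H$. Its edges outside triangles join adjacent sites, with at most three edges per pair of sites.

Lemma 2 holds for $H$. The bound $\rho\le16L$ is proved as before, since the new anchors also reach the boundary by moving upward. In the $j$th doubler, a route around the left end of the chain gives $\rho(v,u),\rho(z,y)\le9j$. This adds at most $72j\varepsilon$ to the bounds (12), so they are all at most $2b+110j\varepsilon$. On the chain we obtain
$$b_i\le2^k\varepsilon\Big(2+110\sum_{j\ge1}j2^{-j}\Big)=222L\varepsilon.$$
On the tree $b_i\le298L\varepsilon$, which is at most $\eta$ under (8).

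*The lattice network.* Represent the triangular lattice by $\mathbb Z^2$ with neighbor differences $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. Give the point $(a,b)$ the color $a+b \bmod 3$. Replace each site $s$ of $H$ by the *cell* $32s+\{0,\dots,29\}^2$.

For the $l$th edge of $H$ between $s$ and $s+e_2$, where $l\le3$, add a *bridge*. It consists of the point $32s+(a,30)$, with $a\in\{7l,7l+1,7l+2\}$, and one of the points $32s+(a,31)$ and $32s+(a+1,31)$. These six choices give all ordered pairs of distinct colors, and we choose the pair that matches the endpoints of the edge. Each bridge point forms a lattice triangle with two points of the nearer cell, and we count it as part of that cell. Edges in direction $e_1$ are treated by exchanging the coordinates.

The only edges between different cells are the bridges. The network is properly 3-colored and contains a triangle, so $\theta^*=1/3$. A cell has at most $N=2000$ nodes and at most $N$ lattice triangles.

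*Transferring the estimates.* Suppose all throughputs are at least $(1-\varepsilon)/3$. Call a cell *pure* if its active nodes form exactly one of its color classes. The lattice triangles of a cell cover it and are connected through shared edges. If two triangles share an edge and both have an active node, these nodes have the same color. So a cell is pure unless one of its triangles is idle, which has probability at most $N\varepsilon$.

Declare a node $i$ of $H$ active when its cell is pure with color $c_i$. This defines a feasible state of $H$, with marginals at least $(1-\varepsilon')/3$, where $\varepsilon'=(3N+1)\varepsilon$. Take the largest $L=2^k$ for which (8) holds with $d=2$ and $\varepsilon'$ in place of $\varepsilon$. Then Lemma 2 applies.

For a follower $i$, let $Q_i(a)$ be the product of the rates of the nodes of color $a$ in its cell, and put
$$w_i=\log\frac{Q_i(c_i)}{Q_i(c_i+1)+Q_i(c_i+2)}.$$
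We claim that Lemma 3 holds for these numbers. Add to the event $E$ in its proof the condition that all cells of nodes in $U$ are pure. The resulting event $E'$ has probability at least $0.2-40N\varepsilon\ge0.1$.

Starting from the states in $E'$, make each cell of $S'$ pure in its own color, and each cell of $S$ pure in either of its other two colors. Leave the remaining cells unchanged, and call the resulting set of states $E''$. These states are feasible. Indeed, all bridge points in the cell of a follower have that follower's color, so the only newly active bridge points are in cells of $S'$. Their partners lie in cells of $S$, where they have been switched off, or in pure cells where they were already inactive.

Summing (3) over the states of the unchanged cells gives $\mathbb P(E'')=e^{w(S')-w(S)}\mathbb P(E')$. Lemma 2 gives $\mathbb P(E'')\le\eta=1/800$, and the claim follows.

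The proof of Proposition 3 now yields $w_{p_0}\ge L^3/4$. By (4), every rate is at least $1/4$, so
$$w_{p_0}\le N\log\big(4\max(1,\max_i\nu_i)\big).$$
Since $L$ is of order $1/\varepsilon$, the proposition follows. ∎

## References

[1] P.M. van de Ven, J.S.H. van Leeuwaarden, D. Denteneer and A.J.E.M. Janssen. Spatial fairness in linear wireless multi-access networks. arXiv:1004.1042, 2010.

[2] F.P. Kelly. Stochastic models of computer communication systems. *J. Roy. Statist. Soc. B* 47, 1985.

[3] B. Van Houdt. Explicit back-off rates for achieving target throughputs in CSMA/CA networks. arXiv:1602.08290, 2016.

[4] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.* 18, 2010.

[5] P.M. van de Ven, A.J.E.M. Janssen, J.S.H. van Leeuwaarden and S.C. Borst. Achieving target throughputs in random-access networks. *Performance Evaluation* 68, 2011.

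[6] L. Jiang, D. Shah, J. Shin and J. Walrand. Distributed random access algorithm: scheduling and congestion control. arXiv:0907.1266, 2009.

[7] M. Singh and N.K. Vishnoi. Entropy, optimization and counting. *Proc. STOC*, 2014.

[8] L. Jiang, M. Leconte, J. Ni, R. Srikant and J. Walrand. Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling. arXiv:1008.0227, 2010.

[9] J. Kahn and P.M. Kayll. On the stochastic independence properties of hard-core distributions. *Combinatorica* 17, 1997.

[10] D. Straszak and N.K. Vishnoi. Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036, 2017.

[11] H. Breu. *Algorithmic aspects of constrained unit disk graphs.* PhD thesis, University of British Columbia, 1996.

[12] R.R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin. Throughput analysis in multihop CSMA packet radio networks. *IEEE Trans. Commun.* 35, 1987.
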